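# Tight Privacy–Communication–Regret Trade-offs for Bandits with Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which an untrusted server sees only secure sums of $b$-bit messages, and these sums must be $\epsilon$-differentially private (DP). Known algorithms match the regret of a trusted server using messages that grow with the horizon $T$. We determine the optimal regret, up to absolute constants, for every $b\ge1$ and $\epsilon\le1$. Under pure DP, an arm with gap $\Delta$ costs
$$\Theta\Big(\Big(\frac1\Delta+\frac1\epsilon+\frac1{\epsilon2^b\Delta}\Big)\log T\Big)$$
as $T\to\infty$. Thus $\log_2(1/\epsilon)\pm O(1)$ bits are necessary and sufficient for the central rate, and a single XOR bit already replaces the local model's factor $1/\epsilon^2$ by $1/\epsilon$. We also find the optimal trade-off under Rényi DP, where the threshold is $2\log_2(1/\epsilon)$ bits. With $K$ arms and $S$ private contexts, the minimax regret for polynomially large $T$ is
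$$\Theta\Big(\sqrt{SKT(1+S/\Psi)}\Big),\qquad \Psi=\min\Big\{\epsilon2^b,\frac{b}{\log_2(2/\epsilon)}\Big\}.$$
Here the central rate requires $\Theta(S\log(2/\epsilon))$ bits, exponentially more than a trusted server needs. The lower bounds allow arbitrary abelian groups, randomizers and batch sizes, all chosen adaptively.

## 1 Introduction

A bandit algorithm learns from the feedback of its users, so the cost of privacy depends on who may see that feedback. In the *central model*, a trusted server pays an additive $\Theta(K\log T/\epsilon)$ in regret [SS18, SS19]. In the *local model*, each report must be private on its own, and regret is multiplied by $1/\epsilon^2$ [RZLS20].

The *distributed model* lies between the two. Users feed elements of a finite group to a secure aggregation (SecAgg) protocol [BIK+17], and the server learns only their sum. Chowdhury and Zhou [CZ22] asked whether a communication-efficient algorithm in this model can match the central regret under pure DP. They gave one with $O(\log T)$ bits per user, obtained a smaller regret under Rényi DP (RDP), and proposed contextual bandits as a next step.

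Their modulus is large enough to hold the entire noisy sum of a batch, and it grows as the batches double. Every user pays for this, because a masked SecAgg message is as long as the sum. To our knowledge, no regret lower bound in terms of the modulus was known. This leaves the following question.

> *What is the best regret achievable under distributed DP when each user sends $b$ bits to the aggregator?*

**Table 1.** Regret for $\epsilon\le1$. Sums range over suboptimal arms, and $m=2^b$.

| Problem | Trust model and privacy | Bits | Regret |
|---|---|---|---|
| $K$ arms | Central, pure DP | any | $\Theta\big(\sum_a(\frac1{\Delta_a}+\frac1\epsilon)\log T\big)$ [SS18, SS19] |
| $K$ arms | Local, pure DP | any | $\Theta\big(\sum_a\frac{\log T}{\epsilon^2\Delta_a}\big)$ [RZLS20] |
| $K$ arms | Distributed, pure DP | $O(\log T)$ | central rate [CZ22] |
| $K$ arms | Distributed, RDP | $O(\log T)$ | $O\big(\sum_a\frac{\log T}{\Delta_a}+\frac{K\sqrt{\log T}}\epsilon\big)$ [CZ22] |
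| $K$ arms | **Distributed, pure DP** | $b$ | $\Theta\big(\sum_a(\frac1{\Delta_a}+\frac1\epsilon+\frac1{\epsilon m\Delta_a})\log T\big)$ (**Thm. 1**) |
| $K$ arms | **Distributed, RDP** | $b$ | $\Theta\big(\sum_a(\frac1{\Delta_a}+\frac1{\epsilon\sqrt{m\Delta_a}}+\frac1{\epsilon m\Delta_a})\log T\big)$ as $T\to\infty$ (**Thm. 2**) |
| $S$ contexts | Local, pure DP | any | $\tilde\Theta(S\sqrt{KT}/\epsilon)$ [Ric26] |
| $S$ contexts | **Distributed, pure DP** | $b$ | $\Theta\big(\sqrt{SKT(1+S/\Psi)}\big)$ (**Thm. 3**) |

**Our contributions.** We answer the question with matching upper and lower bounds (Table 1).

**1.** Under pure DP, each additional bit halves the communication term in the regret. The central rate is reached at $\log_2(1/\epsilon)$ bits, whatever the horizon and gaps, and with batches of only $O(1/\epsilon^2)$ users. The algorithm lets the sum wrap around many times and recovers the mean from its phase.

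**2.** Under RDP, removing the term $\log T/\epsilon$ takes twice as many bits.

**3.** With private contexts, short messages and central regret are incompatible. We give the minimax rate for every $b$, without logarithmic gaps.

**4.** The contextual lower bound follows from a general inequality (Theorem 4). For any finitely supported data distribution, a private $b$-bit sum carries information about only $O(\Psi)$ statistical directions per user.

**Related work.** The closest communication lower bounds for SecAgg concern a single round of mean or frequency estimation [CCKS22, COCB23]. They count the bits needed to describe the answer. Such counting cannot give Theorem 1: one noisy *comparison* bit per batch would already achieve the central rate, by binary search. Our proofs must therefore use the fact that the output is a sum. The main outside tool is an inequality of Lee, Pyne and Vadhan [LPV22] for regular branching programs. Appendix A credits the other ideas we use.

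## 2 Preliminaries

Throughout, $\epsilon\in(0,1]$, $K,T\ge2$, $b\ge1$ is an integer and $m=2^b$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Learning Model and Regret.** The server assigns an arm $a\in[K]$ to each of $T$ users. The user receives an independent reward in $[0,1]$ from that arm's distribution, which has mean $\mu_a$. Let $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$, and let $N_a(T)$ count the pulls of $a$. Then
$$\mathbb E[\mathrm{Reg}(T)]=\sum_a\Delta_a\,\mathbb E[N_a(T)].$$
An algorithm, which may depend on $T$, is *consistent* if its regret is $o(T^\gamma)$ for every $\gamma>0$ on every Bernoulli instance.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ differing in one user. We write $\epsilon$-DP when $\delta=0$.

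We call $\mathcal M$ *$\epsilon$-RDP* if the Rényi divergence of every order $\lambda>1$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\lambda\epsilon^2/2$. This is $\frac12\epsilon^2$-concentrated DP, the guarantee that [CZ22] approach as their scaling factor grows.

**Fact 1** [BS16]. $\epsilon$-DP implies $\epsilon$-RDP. Under $\epsilon$-RDP, datasets differing in $k$ users have output laws at KL divergence at most $k^2\epsilon^2/2$.

**Distributed Differential Privacy.** We use the SecAgg model of [CZ22] with a limit on the size of the group.

**Definition 1** ($b$-bit algorithm). The users are divided into consecutive batches. Before each batch, the server uses its past observations and its own randomness to choose:

- a batch size $n$;
- an abelian group $G$ with $|G|\le2^b$;
- an arm and a randomizer $\mathcal R_i$ for each user in the batch.

User $i$ applies $\mathcal R_i$ to her data, with independent private coins, and obtains $Y_i\in G$. The server observes only $Y=\sum_iY_i$. The algorithm satisfies a privacy notion if, after every history, the map from the batch's data to $Y$ satisfies it.

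A user's batch is designed before her data is used, and later batches depend on her only through its output. Hence the server's whole view has the same privacy guarantee. As in [CZ22], $b$ counts the bits given to SecAgg and excludes cryptographic setup.

## 3 A Generic Algorithm with a Small Modulus

### 3.1 Batch-Based Elimination

The outer algorithm is standard successive elimination [EMM06].

> **Algorithm 1.** Start with all arms active. In phase $r=1,2,\dots$, set $\alpha_r=2^{-r}$.
>
> 1. For each active arm, use fresh users to obtain $\hat\mu_a$ with $\mathbb P[|\hat\mu_a-\mu_a|>\alpha_r]\le T^{-2}$.
> 2. Remove each arm whose estimate is more than $2\alpha_r$ below the largest estimate.
>
> Stop when $T$ users have been served.

### 3.2 Distributed DP Protocol with Wrap-Around

Let $\mathrm{Lap}_{\mathbb Z}(q)$ have mass proportional to $e^{-|z|/q}$ on $\mathbb Z$. A Pólya$(r,\beta)$ variable has generating function $((1-\beta)/(1-\beta z))^r$. Consequently, the sum of $n$ independent differences of two independent Pólya$(L/n,e^{-1/q})$ variables is distributed as a sum of $L$ independent $\mathrm{Lap}_{\mathbb Z}(q)$ variables. The case $L=1$ is the noise used in [CZ22].

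Each user first turns her data into a label $J\in\{0,1,\dots,k\}$. Without contexts, $k=1$ and $J\sim\mathrm{Ber}(\text{reward})$. Let $e_1,\dots,e_k$ be the unit vectors, and put $e_0=0$.

> **Algorithm 2 (Local randomizer).** The parameters are the batch size $n$, sampling rate $\rho$, noise scale $q$, noise multiplicity $L$ and modulus $M$.
>
> 1. With probability $1-\rho$, replace $J$ by $0$.
> 2. Draw $\eta\in\mathbb Z^k$ with independent coordinates, each a difference of two independent Pólya$(L/n,e^{-1/q})$ variables.
> 3. Send $(e_J+\eta)\bmod M$.

**Lemma 1** (Privacy). For $L=1$ and $q\ge1$, the sum is $(3\rho/q)$-DP. For $k=1$ and $q\ge4$, it is $\big(C_0\rho/(q\sqrt L)\big)$-RDP, where $C_0$ is an absolute constant.

For pure DP we take $M=q$, so the noise alone is as large as the modulus. The analyzer averages $e^{2\pi iY/q}$ over batches, for $q=2,4,8,\dots$. Each modulus resolves the ambiguity of the next.

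**Lemma 2** (Estimation under pure DP). Let $Q\in[2,2/\epsilon]$ be a power of two. Suppose the labels are i.i.d. with $\mathbb P[J=j]=v_j/S$ for $j\in[k]$, where $S\ge1$ is known and $v_j\in[0,1]$. For $\alpha\in(0,1]$ and $p\in(0,1/2]$, there is a fixed schedule of batches over groups $\mathbb Z_q^k$, $q\le Q$, that uses
$$O\Big(S\log(2/p)\Big(\frac1{\epsilon\alpha}+\frac1{\epsilon Q\alpha^2}\Big)\Big)$$
users and returns estimates satisfying, for each $j$,
$$\mathbb P[|\hat v_j-v_j|>\alpha]\le p,\qquad \mathbb E|\hat v_j-v_j|\le\alpha.$$
Each batch has at most $\lceil SQ/\epsilon\rceil$ users and is $\epsilon$-DP for arbitrary data.

Both lemmas are proved in Appendix B.

## 4 The Optimal Trade-off under Pure DP

**Theorem 1** (Pure DP with $b$ bits). Define
$$\Phi=\sum_{a:\Delta_a>0}\Big(\frac1{\Delta_a}+\frac1\epsilon+\frac1{\epsilon2^b\Delta_a}\Big).$$

(a) Algorithm 1 with the estimator of Lemma 2 is a $b$-bit $\epsilon$-DP algorithm with batches of size $O(1/\epsilon^2)$. On every instance, $\mathbb E[\mathrm{Reg}(T)]\le C\,\Phi\log T$.

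(b) On every Bernoulli instance with means in $[1/4,3/4]$, every consistent $b$-bit $\epsilon$-DP algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\ge c\,\Phi.$$
Under $(\epsilon,\delta)$-DP with $\delta\le\epsilon$, the same bound holds without the term $1/\epsilon$.

The proof is in Appendix C.

**Communication bits.** If $2^b\ge1/\epsilon$, the third term of $\Phi$ is at most the first. For a gap of $\epsilon/4$, the ratio of the third term to the central rate has order $1/(\epsilon2^b)$. The central rate is therefore attainable on all instances exactly when $b\ge\log_2(1/\epsilon)-O(1)$.

**One bit.** For $b=1$, the aggregator computes a parity, and the optimal regret is $\Theta(\sum_a\log T/(\epsilon\Delta_a))$. Each user flips the parity with probability about $\epsilon$ times her reward. A constant amount of noise hides this, so $1/\epsilon$ users supply about as much information as one non-private sample. In the local model, that takes $1/\epsilon^2$ users.

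## 5 The Optimal Trade-off under RDP

With long messages, RDP reduces the privacy cost per arm from $\log T/\epsilon$ to $\sqrt{\log T}/\epsilon$ [CZ22]. The next theorem determines how much of this gain survives with $b$ bits.

**Theorem 2** (RDP with $b$ bits). Define
$$\Phi_{\rm R}=\sum_{a:\Delta_a>0}\Big(\frac1{\Delta_a}+\frac1{\epsilon\sqrt{2^b\Delta_a}}+\frac1{\epsilon2^b\Delta_a}\Big).$$

(a) There is a $b$-bit $\epsilon$-RDP algorithm such that, on every instance,
$$\mathbb E[\mathrm{Reg}(T)]\le C\Big(\Phi_{\rm R}\log T+\frac{K\sqrt{\log T}}\epsilon\Big).$$

(b) On every Bernoulli instance with means in $[1/4,3/4]$, every consistent $b$-bit $\epsilon$-RDP algorithm satisfies $\liminf_T\mathbb E[\mathrm{Reg}(T)]/\log T\ge c\,\Phi_{\rm R}$.

The proof is in Appendix D.

**The RDP gain needs twice as many bits.** If $2^b\ge1/\epsilon^2$, then $\Phi_{\rm R}\le3\sum_a1/\Delta_a$. An arm with constant gap shows that $2^b=\Omega(1/\epsilon^2)$ is necessary for such a bound.

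## 6 The Optimal Trade-off with Private Contexts

Each user now has a context $s\in[S]$ and a reward vector in $[0,1]^K$, drawn i.i.d. from an unknown distribution. The server sends her a possibly randomized policy. She plays it, observes the chosen arm's reward, and computes her message. The server sees only the batch sums. Privacy protects the context together with the rewards, and regret is measured against the best arm for each context.

Recall that
$$\Psi=\min\Big\{\epsilon2^b,\frac b{\log_2(2/\epsilon)}\Big\},$$
and note that $\Psi\ge\epsilon/2$.

**Theorem 3** (Contextual bandits with $b$ bits).

(a) There is a $b$-bit $\epsilon$-DP algorithm such that, on every instance,
$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{SKT(1+S/\Psi)}+\frac{CS^2(S+K)\log^2(2ST)}\epsilon.$$

(b) Suppose $T\ge(KS^2/\epsilon)^{13}$ and $\delta\le\frac12(KS^2/\epsilon)^{-3}$. Every $b$-bit $(\epsilon,\delta)$-DP algorithm has regret at least $c\sqrt{SKT(1+S/\Psi)}$ on some instance with uniform contexts and Bernoulli rewards.

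The proof is in Appendix F. In the range of (b), the first term in (a) dominates, so the bounds match. We have not optimized the exponent 13.

**An exponential cost of distributed trust.** The rate $\sqrt{SKT}$ requires $\Psi=\Omega(S)$, that is, $\Theta(S\log(2/\epsilon))$ bits per user. A trusted server needs only $\lceil\log_2S\rceil+1$ bits: given the context and a binarized reward, it can simulate the algorithm in (a) with any $b$. At the other extreme, one bit gives regret $\Theta(S\sqrt{KT/\epsilon})$.

## 7 Key Techniques: Overview

**Upper bounds.** At modulus $q$, a batch has about $q/\epsilon$ users, of whom about $q^2$ are sampled. Sampling noise and privacy noise both have order $q$, so the phase of the sum remains visible. Changing the mean by $1/q$ rotates this phase by a constant angle. Once the mean is localized, the batch is therefore worth $q^2$ ordinary samples, or $\epsilon q$ per user.

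**Lower bounds without contexts.** The essential property of addition is the following. Its bound does not depend on the number of users.

**Lemma 3** (Conditioning on a modular sum). Let $(X_i,Y_i)$ be independent pairs, with $X_i$ finitely valued and $Y_i$ in a finite abelian group $G$. Let $Y=\sum_iY_i$. For every $y$ of positive probability,
$$\sum_i\mathrm{TV}\big(P_{X_i\mid Y=y},P_{X_i}\big)\le|G|-1.$$

It follows that changing an arm's mean by $\Delta$ changes every log-probability of the sum by $O(m\Delta)$. Privacy bounds the total variation distance by $O(n\epsilon\Delta)$. The product of these bounds controls the KL divergence, giving $O(\epsilon m\Delta^2)$ per user.

**Lower bounds with contexts.** Here we must control many alternative instances at once.

**Theorem 4** (Information in a private sum). Let $P$ be a distribution on a finite set. Let $\{\phi_j\}$ be at most $d$ mean-zero orthonormal functions in $L^2(P)$, with $|\phi_j|\le B$. Set
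$$n_0=\lceil(dB^2/\epsilon)^3\rceil,\qquad P_j=(1+\gamma\phi_j)P,\qquad 0<\gamma\le\frac1{8n_0^2}.$$
Consider any $b$-bit batch, of any size $n$, that is $(\epsilon,\delta)$-DP with $\delta\le1/n_0$. Let $P^Y$ and $P_j^Y$ be its output laws on i.i.d. data from $P$ and $P_j$. Then
$$\sum_j\mathrm{KL}(P^Y\,\|\,P_j^Y)\le Cn\gamma^2\Psi.$$

The term $\epsilon2^b$ again comes from Lemma 3. For the other term, we add the messages in random order. If the final sum carries information $W$ per user, the $j$-th message raises the entropy of the partial sum by $\Omega(W/j)$ for all $j\gtrsim\epsilon n$. These increments total $\Omega(W\log(2/\epsilon))$, while the entropy is at most $b$ bits. Appendix E gives the proof.

## 8 Conclusion

We have determined how message length affects regret under private secure aggregation. Without contexts, the central rate needs $\log_2(1/\epsilon)$ bits under pure DP and $2\log_2(1/\epsilon)$ bits under RDP, up to additive constants. With contexts, it needs a number of bits linear in the number of contexts.

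Our lower bounds assume that each user contributes to one sum and shares no secret randomness with other users beyond SecAgg itself. They do not cover shuffling or returning users. The exact contextual rate for short horizons also remains open.

# Appendix

## A Other Related Work

**Bandits.** Without privacy or aggregation, a constant number of bits per reward suffices [HYF22]. The lower-bound terms $1/\Delta_a$ and $1/\epsilon$ are due to [LR85] and [SS18]. The terms involving $b$ are new. Our contextual algorithm adapts median elimination [EMM06], elimination against a reference arm [KKS13], and the confidence schedule of [AO10].

**Estimation.** Privacy amplification by sampling goes back to [KLN+11]. The doubling sequence of moduli and its repetition schedule are modeled on quantum phase estimation [Kit95, HBB+09]. Decoding a residue from a coarse estimate is standard in quantization with side information [MST21].

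**Lower-bound tools.** Inequality (3) below is a special case of the level-one bound of [LPV22], which builds on [BRRY14]. Summing information over orthogonal perturbations is the method of [BHO20, ACST23], where constraints apply to individual messages. Entropy increments of random walks appear in [KV83], and variance contraction for partial sums appears in [DKS01]. A harmonic sum of information terms also underlies the streaming lower bound of [BGW20].

## B Analysis of the Generic Algorithm

### B.1 Proof of Lemma 1

Reduction modulo $M$ is post-processing, so we analyze the integer sum. Fix the data of all users but one.

*Pure DP.* Let $f$ be the mass function of the sum without that user's term $e_J$. It includes the full Laplace noise, so
$$e^{-1/q}\le f(y-e_j)/f(y)\le e^{1/q}.$$
For any value of her data, the output mass function divided by $f$ therefore lies in
$$[1-\rho+\rho e^{-1/q},\;1-\rho+\rho e^{1/q}]\subseteq[e^{-\rho/q},e^{2\rho/q}].$$
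This gives $(3\rho/q)$-DP.

*RDP.* Let $w$ be the mass function of $\mathrm{Lap}_{\mathbb Z}(q)$, and put $\xi(z)=w(z-1)/w(z)-1$. Under $w$, this function has mean zero, and $|\xi|\le2/q\le1/2$.

Consider releasing all $L$ Laplace variables, with the user's contribution added to a uniformly chosen one. The actual output is a post-processing of this release. If her label equals 1 with probability $x$, the release has density
$$f_x=1+\rho x\bar\xi\in[1/2,3/2],\qquad \bar\xi=\frac1L\sum_{l=1}^L\xi(z_l),$$
relative to $w^{\otimes L}$.

Under $f_{x'}$, the variable $D=f_x/f_{x'}-1$ has mean zero and satisfies $|D|\le2\rho|\bar\xi|$. Hoeffding's inequality gives
$$\mathbb P[|D|>t]\le3\exp\big(-Lq^2t^2/(32\rho^2)\big).$$
Thus $D$ is centered and sub-Gaussian, and
$$\mathbb E(1+D)^\lambda\le\mathbb Ee^{\lambda D}\le\exp\big(C\lambda^2\rho^2/(Lq^2)\big).$$
For $\lambda\ge2$, take logarithms and divide by $\lambda-1\ge\lambda/2$. For $1<\lambda<2$, use monotonicity of Rényi divergence in its order. ∎

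### B.2 Proof of Lemma 2

We first achieve mean squared error $\alpha^2$. Fix a coordinate and omit its index.

**One modulus.** For a power of two $q\in[2,Q]$, use
$$M=q,\qquad L=1,\qquad \rho=\epsilon q/8\le1/4,\qquad n=\lceil Sq/\epsilon\rceil.$$
The batch is $\epsilon$-DP by Lemma 1. Put $t=\rho/S$, $\omega=e^{2\pi i/q}$ and $u=\omega-1$. Then
$$q^2/8\le nt\le q^2/4,\qquad 4/q\le|u|\le\min\{2,2\pi/q\}.$$
The output is $\mathrm{Bin}(n,tv)+\mathrm{Lap}_{\mathbb Z}(q)$ modulo $q$. Hence $\mathbb E\omega^Y=\kappa z(v)$, where
$$z(v)=(1+tvu)^n,\qquad \kappa=\Big(1+\frac{|u|^2}{4\sinh^2(1/(2q))}\Big)^{-1}\ge\frac1{1+4\pi^2}.$$

We have $|1+tvu|^2=1-tv(1-tv)|u|^2$, and the subtracted term is at most $3/4$. Since $1-x\ge e^{-2x}$ on $[0,3/4]$,
$$|z(v)|\ge e^{-nt|u|^2}\ge e^{-\pi^2}.$$

Next write $z(v')/z(v)=e^\zeta$, where $\zeta=ntu\int_v^{v'}(1+txu)^{-1}dx$. Since $|txu|\le1/2$, the integrand has real part at least $2/3$ and modulus at most 2. Therefore
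$$\tfrac13q|v-v'|\le|\zeta|\le\pi q|v-v'|.$$
If $|v-v'|\le1/q$, then $|\zeta|\le\pi$. If $q=2$, then $\zeta$ is real and $|\zeta|\le2\pi$. The function $(e^\zeta-1)/\zeta$ has no zero on these compact sets. Thus
$$|z(v)-z(v')|\ge cq|v-v'|\qquad\text{if }q=2\text{ or }|v-v'|\le1/q.\tag{1}$$

**Combining the moduli.** Let $q_*$ be the largest power of two not exceeding $\min\{Q,2/\alpha\}$. For $q=2,4,\dots,q_*$, run $R_q$ batches and let $\hat z$ be the average of $\omega^Y/\kappa$. Let $\hat v_q$ minimize $|z(\cdot)-\hat z|$ over $I_q$, where
$$I_2=[0,1],\qquad I_q=\{x\in[0,1]:|x-\hat v_{q/2}|\le1/(2q)\}\quad(q\ge4).$$
If $v\in I_q$, then (1) gives $|\hat v_q-v|\le C|\hat z-z(v)|/q$.

Say that level $q$ fails if $|\hat v_q-v|>1/(4q)$. If level $q/2$ succeeds, then $v\in I_q$. By Hoeffding's inequality, the first failure occurs at level $q$ with probability at most $4e^{-cR_q}$.

For $q<q_*$, choose $R_q=\lceil C\log(4/(q\alpha))\rceil$ so that this probability is at most $(q\alpha)^3/100$. At a first failure the error is at most $2/q$, and all later levels together move the estimate by at most $1/(2q)$. These failures contribute at most
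$$\sum_{q<q_*}\frac9{q^2}\cdot\frac{(q\alpha)^3}{100}\le\frac{\alpha^2}2$$
to the mean squared error of $\hat v_{q_*}$. Choosing $R_{q_*}=\lceil C/(q_*\alpha)^2\rceil$ makes the remaining contribution at most $\alpha^2/2$.

Since $q_*\alpha\le2$, the number of users is
$$O\Big(\frac S\epsilon\Big(q_*\log\frac4{q_*\alpha}+\frac1{q_*\alpha^2}\Big)\Big)=O\Big(\frac S{\epsilon q_*\alpha^2}\Big).$$
Also $1/q_*\le\max\{1/Q,\alpha\}$, which gives the required form.

**Confidence.** Run this procedure at accuracy $\alpha/2$ an odd number $O(\log(2/p))$ of times, and take the median. Each run has error above $\alpha$ with probability at most $1/4$, so Hoeffding's inequality gives the tail bound. The median's absolute error is at most twice the average absolute error of the runs, which gives the expectation bound. ∎

### B.3 A General Regret Bound

**Lemma 4.** Suppose Step 1 of Algorithm 1 uses at most $\mathcal N(\alpha)$ users per arm at accuracy $\alpha$. Suppose $\mathcal N\ge1$ is decreasing and $2\mathcal N(\alpha)\le\mathcal N(\alpha/2)\le4\mathcal N(\alpha)$. Then
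$$\mathbb E[\mathrm{Reg}(T)]\le C\sum_{a:\Delta_a>0}\Delta_a\mathcal N(\Delta_a).$$

*Proof.* At most $T$ estimates are computed, so all are accurate with probability at least $1-1/T$. The complementary event contributes at most $\max_a\Delta_a$.

When all estimates are accurate, no optimal arm is removed. An arm active in phase $r$ then has $\Delta_a\le4\alpha_{r-1}=8\alpha_r$. Summing a geometric series bounds its pulls by $2\mathcal N(\Delta_a/8)\le C\mathcal N(\Delta_a)$. ∎

## C Appendix for Pure DP in Section 4

### C.1 Proof of Theorem 1(a)

Choose
$$Q=2^{\min\{b,\lfloor\log_2(2/\epsilon)\rfloor\}}.\tag{2}$$
Either $Q=m$ or $\epsilon Q>1$, so $1/(\epsilon Q)\le1+1/(\epsilon m)$. Lemma 2 with $S=k=1$ and $p=T^{-2}$ gives the privacy and batch size claims, together with
$$\mathcal N(\alpha)=C\log T\Big(\frac1{\alpha^2}+\frac1{\epsilon\alpha}+\frac1{\epsilon m\alpha^2}\Big).$$
Apply Lemma 4. ∎

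### C.2 Proof of Lemma 3

First fix elements $y_i^+,y_i^-\in G$. Let $\sigma_i$ be independent uniform signs, and put $W=\sum_{i\le n}y_i^{\sigma_i}$. For every $A\subseteq G$,
$$\sum_{i\le n}\big|\mathbb E[\sigma_i\mathbf 1_A(W)]\big|\le(|G|-|A|)\,\mathbb P[W\in A].\tag{3}$$
This inequality is from [LPV22]. We include a proof by induction, the case $n=0$ being trivial.

Let $\nu$ be the law of the sum of the first $n-1$ terms, and let $A_\pm=A-y_n^\pm$. These sets have the same size. So their intersection $I$ and union $U$ have sizes $|A|-k$ and $|A|+k$ for some integer $k\ge0$. Since $\mathbf 1_{A_+}+\mathbf 1_{A_-}=\mathbf 1_I+\mathbf 1_U$, the induction hypothesis bounds the first $n-1$ terms of (3) by
$$\frac{|G|-|A|+k}2\,\nu(I)+\frac{|G|-|A|-k}2\,\nu(U)=(|G|-|A|)\,\mathbb P[W\in A]-\frac k2\,\nu(U\setminus I).$$
The last term of (3) equals $\frac12|\nu(A_+)-\nu(A_-)|$. This is at most $\frac k2\nu(U\setminus I)$, because either $k\ge1$ or $A_+=A_-$. This proves (3).

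For the lemma, choose indicator functions $f_i$ attaining the total variation distances, which we denote by $\mathrm{TV}_i$. Generate $(X_i,Y_i)$ by drawing two independent copies $(X_i^\pm,Y_i^\pm)$ and selecting the one indexed by $\sigma_i$. The unused copy is independent of $Y$. Therefore
$$\mathbb P[Y=y]\,\mathrm{TV}_i=\mathbb E\big[(f_i(X_i)-\mathbb Ef_i(X_i))\mathbf 1\{Y=y\}\big]=\mathbb E\big[(f_i(X_i^+)-f_i(X_i^-))\,\sigma_i\mathbf 1\{Y=y\}\big].$$
Condition on all the copies, use $|f_i(X_i^+)-f_i(X_i^-)|\le1$, and apply (3) with $A=\{y\}$. Averaging over the copies finishes the proof. ∎

### C.3 The Information in One Batch

**Lemma 5.** Suppose $n$ users of a $b$-bit batch have $\mathrm{Ber}(\mu)$ rewards, and the reward laws of the other users are fixed. Let $P_\mu$ be the output law. For $1/4\le\mu<\mu+\Delta\le7/8$, put $\mathcal K=\mathrm{KL}(P_\mu\|P_{\mu+\Delta})$.

1. Always, $\mathcal K\le Cn\Delta^2$ and $\mathcal K\le Cm\Delta$.
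2. Under $\epsilon$-RDP, or $(\epsilon,\delta)$-DP with $\delta\le\epsilon$, we have $\mathcal K\le Cn\epsilon m\Delta^2$.
3. Under $\epsilon$-DP, $\mathcal K\le n\epsilon\Delta$.
4. Under $\epsilon$-RDP, $\mathcal K\le Cn\epsilon\Delta\sqrt{m\Delta}$.

*Proof.* Data processing gives $\mathcal K\le Cn\Delta^2$. Let $X_1,\dots,X_n$ be the $n$ rewards. The support of $P_\theta$ is the same for all $\theta\in(0,1)$. For $\theta\in[1/4,7/8]$, Lemma 3 gives
$$\big|\partial_\theta\log P_\theta(y)\big|=\frac{\big|\sum_i(\mathbb E_\theta[X_i\mid Y=y]-\theta)\big|}{\theta(1-\theta)}\le Cm.$$
Integrating,
$$\max_y\Big|\log\frac{P_\mu(y)}{P_{\mu+\Delta}(y)}\Big|\le Cm\Delta.\tag{4}$$
This proves item 1.

Couple the two reward vectors so that they differ in $D\sim\mathrm{Bin}(n,\Delta)$ positions. Under either hypothesis of item 2, changing one reward changes the output law by $O(\epsilon)$ in total variation. For RDP, this follows from Pinsker's inequality. Hence $\mathrm{TV}(P_\mu,P_{\mu+\Delta})\le Cn\epsilon\Delta$, and (4) gives
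$$\mathcal K\le\sum_y(P_\mu(y)-P_{\mu+\Delta}(y))\log\frac{P_\mu(y)}{P_{\mu+\Delta}(y)}\le Cn\epsilon m\Delta^2.$$

Under pure DP, joint convexity of KL and group privacy give $\mathcal K\le\epsilon\,\mathbb ED$. This is item 3.

Under RDP, convexity and Fact 1 give $\mathcal K\le\frac12\epsilon^2\mathbb ED^2\le\epsilon^2(n^2\Delta^2+n\Delta)$. If $m\Delta\ge1$, combine this with item 1:
$$\mathcal K\le\min\{Cm\Delta,\epsilon^2n^2\Delta^2\}+\epsilon^2n\Delta\le Cn\epsilon\Delta\sqrt{m\Delta}.$$
If $m\Delta<1$, item 4 follows from item 2. ∎

### C.4 Proof of Theorem 1(b)

Fix a suboptimal arm $a$. Form a second instance by raising its mean by $5\Delta_a/4$. Arm $a$ becomes uniquely optimal, with mean at most $7/8$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the server's view, including its randomness, in the two instances.

Let $E=\{N_a(T)>T/2\}$. Consistency gives $\mathbb P[E]+\mathbb P'[E^c]=o(T^{\gamma-1})$ for every $\gamma>0$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Thus
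$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-o(1))\log T.\tag{5}$$

Given the history, the next batch has the same design in both instances. The chain rule and Lemma 5 yield
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\,\mathbb E[N_a(T)]\min\{\Delta_a^2,\ \epsilon\Delta_a,\ \epsilon m\Delta_a^2\}.$$
Combine this with (5), multiply the resulting bound on $\mathbb E[N_a(T)]$ by $\Delta_a$, and sum over $a$. For approximate DP, omit the middle entry of the minimum. ∎

## D Appendix for RDP in Section 5

**Proof of Theorem 2(b).** Repeat C.4 with item 4 of Lemma 5 in place of item 3. The middle entry of the minimum becomes $\epsilon\Delta_a\sqrt{m\Delta_a}$. ∎

**Proof of Theorem 2(a).** Put $p=T^{-2}$ and $\ell=\log(2/p)$. By Lemma 4, it suffices to construct an $\epsilon$-RDP estimator with
$$\mathcal N(\alpha)=C\Big(\frac\ell{\alpha^2}+\frac{\sqrt\ell}{\epsilon\alpha}+\frac\ell{\epsilon\alpha\sqrt{m\alpha}}+\frac\ell{\epsilon m\alpha^2}\Big).\tag{6}$$
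Let $C_1$ be a sufficiently large constant. If $m\alpha\le C_1$, the pure-DP estimator of C.1 suffices, because then $1/(\epsilon\alpha)\le C_1/(\epsilon m\alpha^2)$.

Suppose $m\alpha>C_1$. Use levels $q=4,8,\dots,q_*$, where $q_*\le4/\alpha$ is the first such level with $q_*\ge1/\alpha$. Level $q$ starts from an interval of length $4/q$ containing the mean $\mu$, initially $[0,1]$. It returns an estimate within $1/q$, which supplies the next interval.

Allow level $q$ failure probability $p_q=pq/(2q_*)$. These probabilities sum to at most $p$. With $\ell_q=\log(2/p_q)$, run Algorithm 2 with
$$M=m,\qquad L=\min\Big\{\Big\lfloor\frac m{16q}\Big\rfloor,\lceil C_1\ell_q\rceil\Big\},\qquad\rho=\min\Big\{1,\frac{\epsilon q\sqrt L}{C_0}\Big\},\qquad n=\Big\lceil\frac{Lq^2}\rho\Big\rceil.$$
Taking $C_1$ large makes $L$ exceed any required constant.

*Privacy.* Every batch is $\epsilon$-RDP by Lemma 1.

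*Accuracy.* We have $Lq^2\le n\rho\le2Lq^2$. The integer sum $W$ is a $\mathrm{Bin}(n,\rho\mu)$ variable plus $L$ independent $\mathrm{Lap}_{\mathbb Z}(q)$ variables. Bernstein's inequality, applied to each part, gives
$$\mathbb P[|W-n\rho\mu|>Lq]\le4e^{-cL}.$$
Outside this event, $W$ lies in a known interval of length $4n\rho/q+2Lq\le10Lq<m$. The analyzer therefore recovers $W$ from its residue, and $|W/(n\rho)-\mu|\le1/q$.

The median of an odd number $R$ of such estimates fails with probability at most $(16e^{-cL})^{R/2}\le e^{-cLR/4}$. Since $L=O(\ell_q)$, some $R=O(\ell_q/L)$ makes this at most $p_q$.

*Cost.* Level $q$ uses
$$Rn=O\Big(\frac{\ell_qq^2}\rho\Big)=O\Big(\ell_qq^2+\frac{q\sqrt{\ell_q}}\epsilon+\frac{\ell_qq^{3/2}}{\epsilon\sqrt m}\Big)$$
users. Since $\ell_q=\ell+\log(2q_*/q)$, the sum over levels is at most a constant times this bound at $q_*$. This proves (6). ∎

## E Proof of Theorem 4

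We may assume that $P$ has full support. Note that $B\ge1$.

Let $X_1,\dots,X_n$ be i.i.d. from $P$, and let $Y=\sum_iY_i$ be the output of a $b$-bit batch. Write $\mathbb E_\otimes$ for expectation over $(x,y)\sim P\otimes P^Y$. Define
$$\Lambda_i(x,y)=\frac{\mathbb P[Y=y\mid X_i=x]}{\mathbb P[Y=y]},\qquad h=\sum_i(\Lambda_i-1).$$
Let $\psi$ be $h$ clipped to $[-2\epsilon n,2\epsilon n]$, and put
$$\tau=\mathbb E_\otimes|h-\psi|,\qquad U=\mathbb E_\otimes[h\psi]=\mathbb E_\otimes\psi^2+2\epsilon n\tau.\tag{7}$$

### E.1 A Bound for Every Modular Sum

**Lemma 6.** Whether or not the batch is private, $U\le Cn\Psi$.

*Proof.* For fixed $y$, we have $\mathbb E_{x\sim P}|\Lambda_i-1|=2\,\mathrm{TV}(P_{X_i\mid Y=y},P)$. Lemma 3 therefore gives $\mathbb E_\otimes|h|\le2\min\{m,n\}$, and so
$$U\le4\epsilon n\min\{m,n\}.$$
It remains to show that $U\le Cnb/\log_2(2/\epsilon)$. If $n\le8/\sqrt\epsilon$, this follows from $U\le32\sqrt\epsilon\,n$. Assume $n>8/\sqrt\epsilon$.

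Put $\bar\psi(x,y)=\psi(x,y)-\mathbb E\psi(x,Y)$ and
$$u_i=\mathbb E\bar\psi(X_i,Y)=\mathbb E_\otimes[(\Lambda_i-1)\psi].$$
Then $\sum_iu_i=U$ and $|\bar\psi|\le4\epsilon n$. For $A\subseteq[n]$, define
$$Y_A=\sum_{i\in A}Y_i,\qquad\psi_A(x,y)=\mathbb E\bar\psi(x,y+Y_{A^c}).$$
For $i\in A$, independence gives $\mathbb E\psi_A(X_i,Y_A)=u_i$. Under the product of $P$ and the law of $Y_A$, the function $\psi_A$ has mean zero. Let $V_A$ be its second moment under that product law.

For a uniformly random set $A$ of size $j$,
$$\mathbb E_AV_A\le\frac jn\,\mathbb E_\otimes\bar\psi^2\le\frac jnU.\tag{8}$$
To see this, fix $x$ and take the Hoeffding decomposition of $\bar\psi(x,Y)$ in the independent variables $Y_i$. Its components are orthogonal and indexed by nonempty sets. Conditioning on $(Y_i)_{i\in A}$ keeps exactly those indexed by subsets of $A$, and each is kept with probability at most $j/n$.

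Now let $j\ge\epsilon n/8$ and $t=1/(32j)$, so that $|t\psi_A|\le1$. The Donsker–Varadhan inequality, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$I(X_i;Y_A)\ge tu_i-t^2V_A\qquad(i\in A).$$
On the other hand, the group structure gives
$$I(X_i;Y_A)\le H(Y_A)-H(Y_A\mid X_i,Y_i)=H(Y_A)-H(Y_{A\setminus\{i\}}).$$
Let $H_j$ be the average of $H(Y_A)$ over sets of size $j$. Averaging over $A$ and $i\in A$, and using (8),
$$H_j-H_{j-1}\ge\frac Un\,(t-t^2j)\ge\frac U{64nj}.$$
The other increments are nonnegative, $H_0=0$, and $H_n\le b\log2$. Hence
$$b\log2\ge\frac U{64n}\sum_{j=\lceil\epsilon n/8\rceil}^n\frac1j\ge\frac U{64n}\log\frac1{\epsilon/8+1/n}\ge\frac U{64n}\log\frac4{\sqrt\epsilon}.$$
This is the required bound. ∎

### E.2 Fisher Information

Define $g_j(y)=\mathbb E[\sum_i\phi_j(X_i)\mid Y=y]$ and $F=\sum_j\mathbb Eg_j(Y)^2$.

**Lemma 7.** If $n\ge n_0$, or if the batch is $(\epsilon,\delta)$-DP with $\delta\le1/n_0$, then $F\le Cn\Psi$.

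*Proof.* We have $g_j(y)=\mathbb E_{x\sim P}[\phi_j(x)h(x,y)]$. Write $g_j=a_j+r_j$, where $a_j(y)=\mathbb E_{x\sim P}[\phi_j(x)\psi(x,y)]$. Bessel's inequality and (7) give
$$\sum_j\mathbb Ea_j^2\le U,\qquad\mathbb E|r_j|\le B\tau.$$
By conditional Jensen, $\mathbb Eg_j^4\le nB^2+3n^2\le4n^2B^2$.

Where $|r_j|\le|a_j|$, we have $g_j^2\le4a_j^2$. On the complementary event $E_j$, we have $|g_j|\le2|r_j|$. Hölder's inequality then gives
$$\mathbb E[g_j^2\mathbf 1_{E_j}]\le(2B\tau)^{2/3}(4n^2B^2)^{1/3}.$$
Using Lemma 6, we obtain
$$F/n\le C\Psi+CdB^2(\tau^2/n)^{1/3}.\tag{9}$$

Lemma 6 and (7) also give $\tau\le C\Psi/\epsilon$. If $n\ge n_0$, it follows that $\tau^2/n\le C(\Psi/\epsilon)^2/n_0$.

If the batch is private, the laws of $Y$ given $X_i=x$ and of $Y$ satisfy the $(\epsilon,\delta)$ inequalities in both directions. Since $e^\epsilon-1\le2\epsilon$, this gives
$$\mathbb E_\otimes(|\Lambda_i-1|-2\epsilon)_+\le2\delta.$$
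Summing over $i$ gives $\tau\le2n\delta$, so $\tau^2/n\le C(\Psi/\epsilon)/n_0$.

Since $\Psi/\epsilon\ge1/2$, both cases yield
$$\tau^2/n\le C(\Psi/\epsilon)^3/n_0\le C\Psi^3/(dB^2)^3.$$
Substitute this in (9). ∎

### E.3 From Fisher Information to Divergence

First suppose that $n<2n_0$ and that one of the hypotheses of Lemma 7 holds. Put $\beta=nB\gamma\le1/4$. The likelihood ratio is
$$\frac{P_j^Y(y)}{P^Y(y)}=\mathbb E\Big[\prod_i(1+\gamma\phi_j(X_i))\ \Big|\ Y=y\Big]=1+D_j(y).$$
Expanding the product gives
$$|D_j|\le e^\beta-1\le1/2,\qquad|D_j-\gamma g_j|\le e^\beta-1-\beta\le\beta^2.$$
We have $\mathbb ED_j=0$, and $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. Thus
$$\sum_j\mathrm{KL}(P^Y\|P_j^Y)\le\sum_j\mathbb ED_j^2\le2\gamma^2F+2d\beta^4\le Cn\gamma^2\Psi.$$
The last step uses Lemma 7 and $2d\beta^4\le n\gamma^2\,dB^4/(4n_0)\le n\gamma^2\epsilon/4$.

If $n\ge2n_0$, partition the users into blocks with sizes in $[n_0,2n_0)$. The block sums need not be private, but each satisfies the size hypothesis of Lemma 7. They are independent and determine $Y$. By data processing, we may add their bounds, which proves the theorem. ∎

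## F Appendix for Private Contexts in Section 6

### F.1 Proof of Theorem 3(a)

Put $\Gamma=S(1+S/\Psi)$. We may assume $T>K\Gamma$, since otherwise the trivial bound $T$ suffices. Every message below is produced by Lemma 2, so the algorithm is $\epsilon$-DP. If the horizon ends during the schedule, its regret is at most that of the full schedule.

**Step 1: Splitting frequent contexts.** Let $P(s)$ be the probability of context $s$. Estimate each $P(s)$ to accuracy $1/S$ with failure probability $1/(2ST)$. To do so, apply Lemma 2 to the indicator of that context, with $k=1$, $Q=2$, and its parameter $S$ equal to 1. This takes $O(S^3\log(2ST)/\epsilon)$ users in total. Failure adds at most 1 to the expected regret, so condition on success.

Let $c_s=\lceil S\hat P(s)\rceil+1$. Then $SP(s)\le c_s\le SP(s)+3$. Each later user appends a uniform index in $[c_s]$ to her context. There are at most $4S$ refined contexts, each of probability at most $1/S$.

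From now on, $s$ denotes a refined context. Let $\mu(s,a)$ be the mean reward, and define
$$v(s,a)=SP(s)\mu(s,a)\in[0,1],\qquad g(s,a)=\max_{a'}v(s,a')-v(s,a).$$
A policy $\pi$ has expected regret $\frac1S\sum_sg(s,\pi(s))$ per user.

**Step 2: Evaluating a policy.** Take $Q$ from (2) and $k=\lfloor b/\log_2Q\rfloor$, so that $Q^k\le2^b$. If $Q=m$, then $k\epsilon Q=\epsilon m$. Otherwise, $\epsilon Q>1$ and $k\ge b/(2\log_2(2/\epsilon))$. In both cases,
$$k\epsilon Q\ge\Psi/2,\qquad 1/(\epsilon Q)\le1+1/\Psi.$$

Divide the contexts into blocks of size at most $k$, and apply Lemma 2 to each block while users play $\pi$. A user has label $j$ if she has the block's $j$-th context and her binarized reward is 1. Otherwise her label is 0.

This estimates every $v(s,\pi(s))$ with both guarantees of Lemma 2. The number of users is deterministic and at most
$$C\Big\lceil\frac{4S}k\Big\rceil S\log\frac2p\Big(\frac1{\epsilon\alpha}+\frac1{\epsilon Q\alpha^2}\Big)\le C\log\frac2p\Big(\frac\Gamma{\alpha^2}+\frac{S^2}{\epsilon\alpha}\Big).\tag{10}$$

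**Step 3: The algorithm.** Repeat arms if necessary so that $K$ is a power of two. Each context keeps a list of $K$ arms, initially all of them. A position in these lists defines a policy, so Step 2 evaluates that position in all contexts.

Let $R=\lceil\frac12\log_2(2T/(K\Gamma))\rceil\ge1$. For $r=1,\dots,R$, put $\alpha_r=2^{-r}$ and $p_r=\frac124^{r-R}$. Phase $r$ has two stages.

1. *Tournament.* Work on a copy of each list. In round $j=0,\dots,\log_2K-1$, evaluate its $K2^{-j}$ positions with accuracy $\alpha_r(3/4)^j$ and $p=1/2$. Pair consecutive positions and, in each context, keep the one with the larger estimate. Call the final survivor the champion.
2. *Replacement.* Use fresh users to evaluate the champion and all $K$ original positions with parameters $(\alpha_r,p_r)$. Replace an entry by the champion if its estimate is more than $2\alpha_r$ below the champion's.

After phase $R$, play its champions and collect no further messages.

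**Step 4: Regret.** Fix a context. Let $u_r$ and $w_r$ be the expected minimum and expected average of $g$ over its list after phase $r$. Initially, $u_0=0$ and $w_0\le1$.

The winner of a pair has gap at most the smaller of the two gaps plus the two absolute estimation errors. So tournament round $j$ increases both the expected minimum gap and the expected average gap by at most $2\alpha_r(3/4)^j$. These increases total at most $8\alpha_r$. In particular, the champion's expected gap is at most $u_{r-1}+8\alpha_r$.

Fix a best entry of the list. It can be replaced only if its estimate or the champion's has error above $\alpha_r$. Conditional on the tournament, this has probability at most $2p_r$. If it happens, the champion takes its place. Hence
$$u_r\le u_{r-1}+16p_r\alpha_r,\qquad\text{and so}\qquad u_r\le16\cdot2^{-R}.$$
After replacement, each entry's gap is at most the champion's gap, plus $2\alpha_r$, plus two absolute estimation errors. Therefore
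$$w_r\le u_{r-1}+12\alpha_r\le28\alpha_r.$$

Thus every list evaluated in phase $r$, including the champion alone, has expected average gap $O(\alpha_r)$ in each context. Since there are at most $4S$ contexts, the phase has expected average regret $O(\alpha_r)$ per user.

By (10) and $\sum_j2^{-j}(16/9)^j=9$, phase $r$ uses
$$O\Big(K(1+R-r)\Big(\Gamma4^r+\frac{S^22^r}\epsilon\Big)\Big)$$
users. Multiplying by $\alpha_r$ and summing gives regret $O(K\Gamma2^R+KS^2R^2/\epsilon)$. The remaining users contribute $O(T2^{-R})$. Substituting $R$ and adding the cost of Step 1 proves the claim. ∎

### F.2 Proof of Theorem 3(b)

Let $\Delta=c_0\sqrt{SK(1+S/\Psi)/T}$, where $c_0$ is a small constant. For $\theta\in\{0,1,\dots,K\}^S$, define an instance $P_\theta$ with uniform contexts. Given context $s$, the rewards $r_a$ are independent Bernoulli variables with means $\frac12+\Delta\mathbf 1\{a=\theta_s\}$.

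Let $\mathbb P_\theta$ be the law of the server's view. Write $\theta^{s\to a}$ for $\theta$ with coordinate $s$ set to $a$.

**Information.** Fix $\theta$. For each $s$ with $\theta_s=0$ and each arm $a$, define
$$\phi_{s,a}=\sqrt S\,\mathbf 1\{\text{context}=s\}\,(2r_a-1).$$
These functions are mean-zero and orthonormal under $P_\theta$. Moreover,
$$P_{\theta^{s\to a}}=(1+\gamma\phi_{s,a})P_\theta,\qquad\gamma=2\Delta/\sqrt S.$$

Regard the user's policy as part of her randomizer. We apply Theorem 4 with $d=SK$ and $B=\sqrt S$. Then $n_0\le2(KS^2/\epsilon)^3$, so $\delta\le1/n_0$. Since $1+S/\Psi\le3S/\epsilon$,
$$\gamma^2\le\frac{12c_0^2KS}{\epsilon T}\le12c_0^2\Big(\frac{KS^2}\epsilon\Big)^{-12}.$$
For small $c_0$, this gives $\gamma\le1/(8n_0^2)$ and $\Delta\le1/16$. Theorem 4 and the chain rule over batches now yield
$$D_\theta:=\sum_{s:\theta_s=0}\sum_a\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{s\to a}})\le CT\Delta^2\Psi/S.$$

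We also have $D_\theta\le CT\Delta^2$. Indeed, a user with policy $\pi$ contributes at most $C\Delta^2\pi(a\mid s)/S$ to the $(s,a)$ term, even if her observations and coins are revealed. Combining the two bounds gives
$$D_\theta\le\frac{CT\Delta^2}{1+S/\Psi}=Cc_0^2SK.\tag{11}$$

**Regret.** Let $f_{s,a}=\frac1T\sum_t\pi_t(a\mid s)$, where $\pi_t$ is the policy sent to user $t$. This is a $[0,1]$-valued function of the server's view, and $\sum_af_{s,a}=1$.

Draw the coordinates of $\theta$ independently. Each is 0 with probability $1/2$ and otherwise uniform on $[K]$. The regret averaged over this prior equals
$$\frac{T\Delta}{SK}\,\mathbb E_{\theta\sim\text{prior}}\sum_{s:\theta_s=0}\sum_a\big(1-\mathbb E_{\mathbb P_{\theta^{s\to a}}}f_{s,a}\big).$$
By Pinsker's inequality,
$$\mathbb E_{\mathbb P_{\theta^{s\to a}}}f_{s,a}\le\mathbb E_{\mathbb P_\theta}f_{s,a}+\sqrt{\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{s\to a}})/2}.$$
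Using Cauchy–Schwarz, the average regret is therefore at least
$$T\Delta\Big(\frac12\Big(1-\frac1K\Big)-\sqrt{\frac{\max_\theta D_\theta}{2SK}}\Big).$$
By (11), this is at least $T\Delta/8$ for small $c_0$. Some instance thus has regret at least $\frac{c_0}8\sqrt{SKT(1+S/\Psi)}$. ∎
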